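# A Short Convergence Proof for Variance-Reduced Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

VR-Reptile (Yang & Kwok, 2022) applies momentum-based variance reduction to the Reptile update. Its main theorem bounds the average squared gradient norm of an implicit loss by $O(T^{-2/3}\ln T)$. The longest part of the original proof controls the variance of the multi-step inner loop, treating data sampling and task sampling separately. In this paper, we compare the inner loop with one deterministic trajectory, so that a single scalar recursion gives smoothness and both variance bounds. One telescoping sum then finishes the proof. The resulting bound is at least four times smaller than the original, and at the standard inner step size its variance constant is bounded uniformly in the number of inner steps. We also show that a misprinted exponent in the original statement must be corrected, and that the existence of the implicit loss must be read as a hypothesis.

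## 1. Introduction

Gradient-based meta-learning, such as MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018), looks for an initialization from which a few gradient steps solve a new task. Its updates are noisy, since both the tasks and their data are sampled. To reduce this noise, Yang & Kwok (2022), abbreviated YK below, feed the Reptile direction into the STORM estimator (Cutkosky & Orabona, 2019). Their main result, Theorem 3.13, gives the resulting algorithm the convergence rate of STORM.

Any proof through STORM has two parts. The first shows that the direction produced by $K$ inner steps is Lipschitz and has bounded variance. The second analyzes the outer loop under these two properties. Short arguments are now available for the second part, at least with a constant step size (Liu et al., 2020; Jiang et al., 2026). However, they assume the conclusion of the first. For that part, YK run three separate inductions, which compare an inner trajectory with one from another starting point, with its own mean, and with one on another task.

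In this paper, we avoid the last two comparisons. A variance is at most the mean squared distance to *any* fixed point, and we take that point from noiseless gradient descent on the average training loss. The noise is then evaluated only at deterministic points, where the assumptions apply directly.

The contributions are: (i) a short, self-contained proof of YK's Theorem 3.13 and of its extension, their Theorem A.2, for every number of inner steps and every inner step size; (ii) smaller constants, including the removal of an exponential dependence on $K$ at the standard inner step size; and (iii) two examples showing how the original statement has to be read (Section 3.2.1 and Remark 3.9).

## 2. Related works

### 2.1. Meta-learning and Local Updates

Reptile has the same form as federated averaging, with tasks in place of clients. In federated learning, Wang et al. (2019, proof of Theorem 1) bound the drift of deterministic local updates by comparing them with gradient descent on the global loss. Our reference trajectory is theirs. What we add is its use as the center in a variance bound, where it absorbs data noise and task noise together. STORM-type momentum on the aggregated local updates also appears in Das et al. (2020).

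Charles & Konečný (2021) show that, on quadratic losses, local-update methods optimize a surrogate loss. Charles & Rush (2021) show that a surrogate need not exist in general.

### 2.2. Variance Reduction in Stochastic Optimization

Cutkosky & Orabona (2019) analyze STORM with a potential that adds a weighted squared estimation error to the loss. YK follow this analysis, and Xu & Xu (2020) extend it to composite problems. These proofs bound the squared length of a step by splitting it into a gradient term and an error term.

A shorter route keeps the negative squared step length in the descent inequality and cancels it against the error recursion. It is used by Liu et al. (2020) for constant parameters, and by Li et al. (2021) for PAGE. The simplest version we know for STORM is that of Jiang et al. (2026, Lemmas 9 and 10), with varying momentum and a constant step size. Chayti & Jaggi (2026) use a similar potential. Our outer-loop argument adapts that of Jiang et al. to decaying step sizes, and we claim no novelty for its two basic inequalities.

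## 3. Variance Reduction for Meta-Learning

Let $\mathcal I$ be a finite set of tasks. Task $i$ has training distribution $\mathcal D^i$ and loss $\mathcal L^i(w)=\mathbb E_{\xi\sim\mathcal D^i}\,\ell(w;\xi)$, with $\nabla\mathcal L^i(w)=\mathbb E_{\xi\sim\mathcal D^i}\nabla\ell(w;\xi)$. The average training loss is $\bar{\mathcal L}=\frac1{|\mathcal I|}\sum_i\mathcal L^i$.

### 3.1. The Algorithm

Fix $K\ge1$ and $\alpha>0$. Draw a task $i$ uniformly, and then i.i.d. samples $\xi_0,\dots,\xi_{K-1}$ from $\mathcal D^i$. These draws define a random map, the *Reptile direction*:

$$
g(w)=\frac{u_0-u_K}{K\alpha},\qquad u_0=w,\quad u_{k+1}=u_k-\alpha\nabla\ell(u_k;\xi_k). \tag{1}
$$

Round $t$ draws a batch of tasks of prescribed size, uniformly with or without replacement, together with their samples. Different rounds are independent. Let $g_t$ be the average of the maps (1) over the batch. In this notation, YK's Algorithm 3 reads as follows.

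> **Algorithm 1** VR-Reptile (Yang & Kwok, 2022).
>
> **Input:** $w_0$, step sizes $\{\eta_t\}$, decay parameters $\{\gamma_t\}$.
>
> $c_0=g_0(w_0)$ and $w_1=w_0-\eta_0c_0$
>
> **for** $t=1,2,\dots$ **do**
>
> $\qquad c_t=g_t(w_t)+(1-\gamma_t)\big(c_{t-1}-g_t(w_{t-1})\big)$
>
> $\qquad w_{t+1}=w_t-\eta_tc_t$
>
> **end for**

We take $w_0$ to be deterministic. A random $w_0$ independent of the draws is handled by conditioning on it.

### 3.2. Theoretical Analysis

Section 3.2.1 specifies the loss to which the theorem refers, and Section 3.2.2 states the results. Appendix A contains their complete proofs.

#### 3.2.1. The Implicit Loss

YK's theorem is a statement about a function $\tilde{\mathcal L}$ whose gradient is the mean Reptile direction, and about its minimum value. It therefore presupposes the following.

**Assumption 3.1.** There is a function $\tilde{\mathcal L}$ with $\nabla\tilde{\mathcal L}(w)=\mathbb E\,g(w)$ for all $w$, and $\tilde{\mathcal L}^*=\inf_w\tilde{\mathcal L}(w)>-\infty$.

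YK argue that the Reptile direction is always a gradient field. This is true for $K=1$, but it can fail for $K=2$ (Appendix B.1). In that case their theorem refers to a function that does not exist. Assumption 3.1 thus excludes no case in which their statement is defined. We write $\Delta=\tilde{\mathcal L}(w_0)-\tilde{\mathcal L}^*$.

#### 3.2.2. Convergence Properties

The remaining hypotheses are YK's Assumptions 3.2, 3.5 and 3.7.

**Assumption 3.2.** For some $M>0$, $\|\nabla\ell(w;\xi)-\nabla\ell(w';\xi)\|\le M\|w-w'\|$ for all $w,w',\xi$.

**Assumption 3.3.** $\mathbb E_{\xi\sim\mathcal D^i}\|\nabla\ell(w;\xi)-\nabla\mathcal L^i(w)\|^2\le\sigma^2$ for all $w,i$.

**Assumption 3.4.** $\|\nabla\mathcal L^i(w)-\nabla\mathcal L^j(w)\|^2\le\delta^2$ for all $w,i,j$.

All four assumptions are in force below. Define

$$
\tilde M=\frac{(1+\alpha M)^K}{K\alpha},\qquad
\rho=\frac{(1+\alpha M)^K-1}{K\alpha M},\qquad
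\nu^2=\rho^2\Big(\sigma^2+\frac{\delta^2}2\Big).
$$

Here $\tilde M$ is YK's smoothness constant. The first Proposition contains everything needed about the inner loop.

**Proposition 3.5.** *Every realization of $g_t$ is $\tilde M$-Lipschitz, and hence so is $\nabla\tilde{\mathcal L}$. Moreover, $\mathbb E\|g_t(w)-\nabla\tilde{\mathcal L}(w)\|^2\le\nu^2$ for every fixed $w$.*

The second Proposition handles the outer loop.

**Proposition 3.6.** *Let $\eta_t,\gamma_{t+1}>0$ be deterministic, and put $\lambda_t=\eta_t/\gamma_{t+1}$ and $\lambda_{-1}=\lambda_0$. Suppose that for all $t\ge0$,*

$$
4\tilde M^2\eta_t^2\le\gamma_{t+1}\le1,\qquad
(1-\gamma_{t+1}+\gamma_{t+1}^2)\,\lambda_t\le\lambda_{t-1}. \tag{2}
$$

*Then Algorithm 1 satisfies*

$$
\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla\tilde{\mathcal L}(w_t)\|^2\le2\Delta+\nu^2\Big(\lambda_0+2\sum_{t=0}^{T-1}\eta_t\gamma_{t+1}\Big).
$$

Substituting the schedule of YK's Theorem A.2 gives the convergence rate.

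**Theorem 3.7.** *For any $b>0$, let $a=7b+\frac1{28b^2}$ and*

$$
\eta_t=\frac b{\tilde M(t+a^3)^{1/3}},\qquad \gamma_{t+1}=\frac{4ab}{(t+a^3)^{2/3}}.
$$

*Then for every $T\ge1$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\tilde{\mathcal L}(w_t)\|^2\le\frac{\tilde MG}b\Big(\frac1{T^{2/3}}+\frac aT\Big), \tag{3}
$$

*where $G=2\Delta+\frac{\nu^2}{\tilde M}\big(\frac12+8ab^2\ln T\big)$.*

It remains to compare constants. With $x=\alpha M$, the variance constant of YK is

$$
\begin{aligned}
\tilde\sigma^2={}&\frac{2^K(1+x^2)^K-1}{K(1+2x^2)}\cdot\frac{2x^2\sigma^2}{1+2x^2}+\frac{\sigma^2}{1+2x^2}+2\delta^2\\
&+\left[\frac{(1+4Kx^2)^K}{4K^2x^2}\Big(1+\frac1{KM\alpha^2}\Big)+8Kx^2\right](\delta^2+2\sigma^2).
\end{aligned}
$$

**Corollary 3.8** (YK's Theorems 3.13 and A.2). *We have $\nu^2\le\frac23\tilde\sigma^2$. Consequently:*

*(i) With $\eta_t=1/\big(4\tilde M(t+(\frac{65}{28})^3)^{1/3}\big)$ and $\gamma_{t+1}=\frac{65}{28}/(t+(\frac{65}{28})^3)^{2/3}$,*

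$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\tilde{\mathcal L}(w_t)\|^2\le\frac{4\tilde MG_2}{T^{2/3}}+\frac{65}7\cdot\frac{\tilde MG_2}T,
$$

*where $G_2=8\Delta+\frac{\tilde\sigma^2}{\tilde M}\big(\frac{65}{28}+\frac{4225}{392}\ln T\big)$. This even holds with $G_2/4$ in place of $G_2$.*

*(ii) For every $b>0$, (3) holds with $G$ replaced by $8\Delta+\frac{\tilde\sigma^2}{\tilde M}\big(\frac a{4b}+a^2b\ln T\big)$.*

The gain can be much larger than a constant factor. At YK's choice $\alpha=1/(KM)$, we have $\rho\le e-1$, so $\nu^2\le3(\sigma^2+\delta^2/2)$ for every $K$. In contrast, the first term of $\tilde\sigma^2$ is then of order $2^K\sigma^2/K^3$.

*Remark 3.9.* YK's Theorem 3.13 prints the exponent in $\gamma_{t+1}$ as $1/3$. They obtain that theorem as the case $b=1/4$ of their Theorem A.2, in which $\gamma_{t+1}=\tilde M^2(28+\frac1{7b^3})\eta_t^2$. This is exactly the schedule above, with exponent $2/3$. The correction is necessary: with exponent $1/3$, the bound is false (Appendix B.2).

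*Remark 3.10.* Table 1 compares the two proofs. Inserting a recent STORM analysis into YK's proof would shorten its last two rows but leave its first three in place. Those three, which contain YK's equations (4)–(20), are all replaced here by the recursion (4) in Appendix A.1.

*Table 1.* Steps in the original proof and in the present one.

| step | Yang & Kwok (2022) | this paper |
|---|---|---|
| smoothness | induction on two starting points | recursion (4) |
| data variance | two coupled recursions around the mean trajectory | recursion (4) |
| task variance | recursion on partial sums for two random trajectories | no separate step |
| outer loop | step length split in both the descent and the error bound | step length cancels, as in Jiang et al. (2026) |
| schedule | concavity and shift estimates for cube roots | $r\ge r^3$ for $r\in[0,1]$ |

## 4. Conclusion

We have given a short proof of the convergence theorem for VR-Reptile. Centering the Reptile direction at a deterministic trajectory makes its variance bound a consequence of the same recursion as its smoothness. The outer loop then needs only the sum of two standard inequalities. The argument covers the whole parameter range of the original theorem and improves its constants.

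## A. Proofs

We use twice that $\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\|X-y\|^2$ for every deterministic $y$.

### A.1. Proof of Proposition 3.5

The map $g_t$ is an average of (possibly dependent) copies of $g$. By convexity, it suffices to prove both claims for $g$.

Let $u_k$ be the trajectory in (1). Consider any perturbed trajectory $v_{k+1}=v_k-\alpha\big(\nabla\ell(v_k;\xi_k)+z_k\big)$, and put $D_k=\|(u_0-u_k)-(v_0-v_k)\|$. Since $\|u_k-v_k\|\le D_k+\|u_0-v_0\|$, Assumption 3.2 gives

$$
D_{k+1}\le(1+\alpha M)D_k+\alpha\big(M\|u_0-v_0\|+\|z_k\|\big). \tag{4}
$$

Unrolling from $D_0=0$ and dividing by $K\alpha$,

$$
\Big\|g(w)-\frac{v_0-v_K}{K\alpha}\Big\|\le\sum_{k=0}^{K-1}\frac{(1+\alpha M)^{K-1-k}}K\big(M\|w-v_0\|+\|z_k\|\big). \tag{5}
$$

The weights in this sum add up to $\rho$.

*Smoothness.* Take $v_0=w'$ and $z_k=0$. Then (5) reads $\|g(w)-g(w')\|\le\rho M\|w-w'\|$, and $\rho M\le\tilde M$.

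*Variance.* Take $v_0=w$ and $v_{k+1}=v_k-\alpha\nabla\bar{\mathcal L}(v_k)$, so that $z_k=\nabla\bar{\mathcal L}(v_k)-\nabla\ell(v_k;\xi_k)$. The points $v_k$ are deterministic. With $j$ an independent uniform task, Assumptions 3.3 and 3.4 therefore give

$$
\begin{aligned}
\mathbb E\|z_k\|^2&\le\sigma^2+\mathbb E_i\|\nabla\mathcal L^i(v_k)-\nabla\bar{\mathcal L}(v_k)\|^2\\
&=\sigma^2+\tfrac12\mathbb E_{i,j}\|\nabla\mathcal L^i(v_k)-\nabla\mathcal L^j(v_k)\|^2\le\sigma^2+\tfrac12\delta^2 .
\end{aligned}
$$

By (5) and the triangle inequality in $L^2$, the mean squared distance from $g(w)$ to the deterministic vector $(v_0-v_K)/(K\alpha)$ is at most $\rho^2(\sigma^2+\delta^2/2)=\nu^2$. Hence the variance of $g(w)$ is at most $\nu^2$. □

### A.2. Proof of Proposition 3.6

Let $e_t=c_t-\nabla\tilde{\mathcal L}(w_t)$. By Proposition 3.5 and induction, $w_t$ and $c_t$ are square integrable, so all expectations below are finite. Fix $t$, and write $\eta=\eta_t$ and $\gamma=\gamma_{t+1}$.

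By smoothness, $\tilde{\mathcal L}(w_{t+1})\le\tilde{\mathcal L}(w_t)-\eta\langle\nabla\tilde{\mathcal L}(w_t),c_t\rangle+\frac12\tilde M\eta^2\|c_t\|^2$. Here $2\langle\nabla\tilde{\mathcal L}(w_t),c_t\rangle=\|\nabla\tilde{\mathcal L}(w_t)\|^2+\|c_t\|^2-\|e_t\|^2$, and $\tilde M\eta\le\frac12$ by (2). Thus

$$
2\tilde{\mathcal L}(w_{t+1})+\eta\|\nabla\tilde{\mathcal L}(w_t)\|^2\le2\tilde{\mathcal L}(w_t)+\eta\|e_t\|^2-\frac\eta2\|c_t\|^2. \tag{6}
$$

Next, let $\mathbb E_t$ denote expectation given rounds $0,\dots,t$, which determine $w_t$, $c_t$ and $w_{t+1}$. Put $Z=g_{t+1}(w_{t+1})-(1-\gamma)g_{t+1}(w_t)$. The update rule gives $e_{t+1}=(1-\gamma)e_t+(Z-\mathbb E_tZ)$. Also,

$$
Z-\gamma\nabla\tilde{\mathcal L}(w_t)=\big[g_{t+1}(w_{t+1})-g_{t+1}(w_t)\big]+\gamma\big[g_{t+1}(w_t)-\nabla\tilde{\mathcal L}(w_t)\big].
$$

By Proposition 3.5, the conditional variance of $Z$ is therefore at most $2\tilde M^2\eta^2\|c_t\|^2+2\gamma^2\nu^2$. Since $2\tilde M^2\eta^2\le\gamma/2$,

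$$
\mathbb E_t\|e_{t+1}\|^2\le(1-\gamma)^2\|e_t\|^2+\frac\gamma2\|c_t\|^2+2\gamma^2\nu^2. \tag{7}
$$

Add $\lambda_t=\eta/\gamma$ times (7) to (6). The terms in $\|c_t\|^2$ cancel, and the coefficient of $\|e_t\|^2$ is $(1-\gamma+\gamma^2)\lambda_t\le\lambda_{t-1}$. With $\Phi_t=\mathbb E\big[2\tilde{\mathcal L}(w_t)+\lambda_{t-1}\|e_t\|^2\big]$, we obtain

$$
\eta_t\,\mathbb E\|\nabla\tilde{\mathcal L}(w_t)\|^2\le\Phi_t-\Phi_{t+1}+2\eta_t\gamma_{t+1}\nu^2 .
$$

Sum over $t<T$, and use $\Phi_0\le2\tilde{\mathcal L}(w_0)+\lambda_0\nu^2$ and $\Phi_T\ge2\tilde{\mathcal L}^*$. □

### A.3. Proof of Theorem 3.7

We have $a\ge7b$, and $a^2b\ge1$ by the AM–GM inequality. In particular, $a^3\ge7$. Put $s_t=(t+a^3)^{1/3}\ge a$, so that $\lambda_t=s_t/(4a\tilde M)$, and write $\gamma=\gamma_{t+1}=4ab/s_t^2$.

The first condition in (2) holds because $4b^2/s_t^2\le\gamma\le4b/a\le4/7$. The second is then automatic for $t=0$. For $t\ge1$, it follows from

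$$
\frac{\lambda_{t-1}}{\lambda_t}\ge\Big(\frac{s_{t-1}}{s_t}\Big)^3=1-\frac\gamma{4ab\,s_t}\ge1-\frac\gamma4\ge1-\gamma(1-\gamma).
$$

Moreover,

$$
\tilde M\Big(\lambda_0+2\sum_{t=0}^{T-1}\eta_t\gamma_{t+1}\Big)=\frac14+\sum_{t=0}^{T-1}\frac{8ab^2}{t+a^3}\le\frac12+8ab^2\ln T,
$$

since the term $t=0$ is $8b^2/a^2\le8/49$, and $\sum_{t=1}^{T-1}\frac1{t+1}\le\ln T$. Proposition 3.6 now gives $\sum_{t<T}\eta_t\,\mathbb E\|\nabla\tilde{\mathcal L}(w_t)\|^2\le G$. Finally, $1/\eta_t\le\tilde M(T^{1/3}+a)/b$ for all $t<T$, which yields (3). □

### A.4. Proof of Corollary 3.8

By the binomial theorem and the Cauchy–Schwarz inequality,

$$
\big((1+x)^K-1\big)^2\le\sum_{j=1}^K\binom Kj(4K)^{-j}\cdot\sum_{j=1}^K\binom Kj(4Kx^2)^j\le(e^{1/4}-1)(1+4Kx^2)^K.
$$

As $e^{1/4}-1\le\frac13$ and all terms of $\tilde\sigma^2$ are nonnegative,

$$
\nu^2=\frac{((1+x)^K-1)^2}{2K^2x^2}(\delta^2+2\sigma^2)\le\frac23\cdot\frac{(1+4Kx^2)^K}{4K^2x^2}(\delta^2+2\sigma^2)\le\frac23\tilde\sigma^2 .
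$$

For (i), take $b=\frac14$. Then $a=\frac{65}{28}>2$, and

$$
4G=8\Delta+\frac{\nu^2}{\tilde M}(2+2a\ln T)\le8\Delta+\frac{\tilde\sigma^2}{\tilde M}(a+2a^2\ln T)=G_2 .
$$

For (ii), $a\ge7b$ gives $\frac12\le\frac a{4b}$ and $\frac23\cdot8ab^2\le a^2b$. □

## B. Two Examples Concerning the Original Statement

Neither example is used in Appendix A.

### B.1. The Implicit Loss Need Not Exist

This is an instance of the phenomenon found by Charles & Rush (2021). Take $K=2$, $0<\alpha<\pi$, and one task with the noiseless loss $f(p,q)=p^2+q^2+pq+\sin p$. Assumptions 3.2–3.4 hold, and $g(w)=\frac12\big[\nabla f(w)+\nabla f(w-\alpha\nabla f(w))\big]$. Since $\nabla f(0,0)=(1,0)$, the Jacobian of $g$ at the origin is $\frac12(H_0+H_1-\alpha H_1H_0)$, where

$$
H_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad H_1=\begin{pmatrix}2+\sin\alpha&1\\1&2\end{pmatrix}.
$$

The off-diagonal entries of $H_1H_0$ are $4+\sin\alpha$ and $4$. The Jacobian is not symmetric, so $g$ is not a gradient field.

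### B.2. The Bound Fails with the Printed Exponent

Take one task, batches of size one, $K=\alpha=1$ and $w_0=0\in\mathbb R$. Let $\ell(w;\xi)=w^2/2+\xi w$, where $\xi$ is a uniform random sign. Assumptions 3.1–3.4 hold with $\tilde{\mathcal L}(w)=w^2/2$. Let $\xi_t$ be the sign drawn in round $t$. With $e_t=c_t-w_t$, Algorithm 1 becomes

$$
e_0=\xi_0,\qquad e_t=(1-\gamma_t)e_{t-1}+\gamma_t\xi_t,\qquad w_{t+1}=(1-\eta_t)w_t-\eta_te_t .
$$

Thus $-w_t$ is a linear combination of independent signs, in which the coefficient of $\xi_j$, for $1\le j<t$, is

$$
\sum_{m=j}^{t-1}\gamma_j\eta_m\prod_{i=j+1}^m(1-\gamma_i)\prod_{i=m+1}^{t-1}(1-\eta_i).
$$

Let $t$ be large and $n=\lfloor t^{1/3}\rfloor$. Under the printed schedule, both $\gamma_i$ and $\eta_i$ are $\Theta(1/n)$ for $t-2n\le i\le t$. For $t-2n\le j\le t-n$, the products are therefore bounded below by a positive constant, and the sum has at least $n$ terms of size $\Omega(n^{-2})$. Summing the squares of these coefficients gives $\mathbb Ew_t^2=\Omega(1/n)=\Omega(t^{-1/3})$. The average squared gradient is then $\Omega(T^{-1/3})$, which contradicts a bound of order $T^{-2/3}\ln T$.
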